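# The Price of Subset Selection in Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A search over the subsets of a series expansion is expected to defeat AIC and to cost a logarithmic factor in risk. We ask whether this happens for the powers $1,x,x^2,\dots$ on the unit interval, and find that it does not. AIC over all $2^{N+1}$ subsets of the powers up to $x^N$ is asymptotically efficient, for $N$ nearly as large as the sample size $n$. In white noise, the minimax risk for $k$-term polynomials of degree at most $N$ has order $(k/n)\log(e+k^{-1}\log N)$. This is a case of a formula that holds for arbitrary real or complex exponents. As an application, we decide whether sparse approximation sets require a logarithmic factor. They do for every Schauder basis. For the powers, sparse and full approximation sets have the same minimax risk, constant included, whenever the search range grows subexponentially.

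**Keywords and phrases:** AIC; Blaschke product; minimax risk; multicollinearity; sparse approximation; subset selection.

**Running Head:** Subset Selection for Polynomials

## 1. Introduction

Suppose that

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

with design points $X_i\in(0,1]$ and independent $N(0,\sigma^2)$ errors of known variance. Put $v=\sigma^2/n$. The loss is $ASE(\hat f)=\|\hat f-f\|_n^2$, where $\|g\|_n^2=n^{-1}\sum g(X_i)^2$, and $E_n$ denotes expectation given the design. Some results are stated for the white noise counterpart

$$dY(x)=f(x)\,dx+\sqrt v\,dW(x),\qquad 0\le x\le1, \tag{2}$$

with the squared $L^2$ loss $\|\hat f-f\|_2^2$.

*Example:* For $I\subset\{0,\dots,N\}$, let $V_I$ be the span of $\{x^j:j\in I\}$. Let $P_I$ be the projection onto the column space of its design matrix, $r_I$ the rank of $P_I$, and $ASE(I)$ the loss of the least squares fit. Choosing a degree means comparing $N+1$ of these models. Choosing the terms means comparing $2^{N+1}$. How much accuracy does the larger search cost?

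General theory suggests a substantial cost. The efficiency of AIC is known for lists with few models of each dimension (Shibata (1983), Li (1987)), and it fails for all subsets of an orthonormal system (Birgé and Massart (2007)). Yang (1999) handled arbitrary lists by adding a codelength to AIC. For subset models his risk bound has an extra logarithmic factor. He suspected that such a factor is necessary over the sparse approximation sets of Yang and Barron (1999), which are defined for any system with dense span.

For $k$ terms out of $N$, the upper bound of order $vk\log(eN/k)$ is known to be sharp under conditions on sparse eigenvalues (Raskutti, Wainwright and Yu (2011), Rigollet and Tsybakov (2011)). The closest earlier work is by Abramovich and Grinshtein (2010). They showed that multicollinearity can lower the minimax risk, under conditions on the design and a bound on the coefficients. Their lower bound contains a ratio of sparse eigenvalues, which for the powers is exponentially small in $k$. Verzelen (2012) noted that the general upper and lower bounds do not capture the dependence on the design. Correlation also improves bounds for the Lasso that involve the $\ell_1$ norm of the coefficients (van de Geer and Lederer (2013)). For sums of $k$ unrestricted exponentials at equally spaced times, Ostrovskii (2024) obtained the sparse rate up to further logarithmic factors.

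We show that for the powers the larger search is asymptotically free. The reason is that every $V_I$ lies, up to an exponentially small error, in a slightly larger model taken from a short list. We also find the minimax risk, up to absolute constants, for every set of exponents. Neither result assumes separated exponents or bounded coefficients.

Section 2 defines an effective complexity, and Section 3 gives examples and the short list. The criteria are in Section 4 and the main results in Section 5. Section 6 treats sparse approximation sets. The appendix contains the proofs. Logarithms are natural, and $K,c$ denote positive constants that may change from line to line.

## 2. Effective Complexity

Let $\Lambda$ be a finite nonempty subset of $\{z:\Re z>0,\ \Im z\ge0\}$. For $I\subset\Lambda$ put

$$V_I=\Big\{\Re\sum_{z\in I}c_zx^{z-1/2}:c_z\in\mathbb C\Big\}.$$

Let $\Sigma_k(\Lambda)$ be the union of the $V_I$ with $|I|\le k$. The power $x^j$ corresponds to $z=j+1/2$. Under $x=e^{-t}$, these models become sums of damped sinusoids in $L^2(0,\infty)$.

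The normalized inner product of $x^{z-1/2}$ and $x^{w-1/2}$ has squared modulus $1-\rho(z,w)^2$, where

$$\rho(z,w)=|z-w|/|z+\bar w|.$$

Both $\rho$ and $\operatorname{artanh}\rho$ are metrics on the right half-plane.

**Definition:** The *effective size* $M(\Lambda)$ is the largest number of points of $\Lambda$ with all mutual distances $\rho\ge1/2$. The *effective complexity* of a $k$-term model is $d(k,M(\Lambda))$, where

$$d(k,M)=k\log(e+M/k),\qquad d(0,M)=0.$$

This has the order of the usual codelength, except that strongly correlated terms are counted once. Such a reduction is not valid for general systems. The step functions $1\{x\le j/N\}$ also fall into $O(\log N)$ strongly correlated groups. However, the differences of neighbors are orthogonal, so sums of several steps incur the full logarithmic cost.

## 3. Examples of Models and Their Complexities

I). *Separated frequencies.* If $\Lambda=\{1+2ij:0\le j\le N\}$, then $M(\Lambda)=N+1$ and there is no reduction.

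II). *Powers.* For real $z>w$, we have $\rho(z,w)\ge1/2$ exactly when $z\ge3w$. Hence the powers $1,\dots,x^N$ have

$$M=1+\lfloor\log_3(2N+1)\rfloor.$$

No fixed multiple of the effective complexity satisfies Kraft's inequality for all $N$.

III). *Packed subsets of the powers.* Fix $0<\eta\le1$. Divide $\{0,\dots,N\}$ into bins according to the value of $\lfloor\eta^{-1}\log(2j+1)\rfloor$. There are at most

$$L=1+\lfloor\eta^{-1}\log(2N+1)\rfloor$$

bins. A subset is *$\eta$-packed* if it meets each bin in an initial segment. It is determined by $L$ counts, so

$$\sum_{J\text{ packed}}e^{-t|J|}\le(1-e^{-t})^{-L},\qquad t>0. \tag{3}$$

**Proposition 1.** For each $I\subset\{0,\dots,N\}$ and each integer $m\ge1$, there is an $\eta$-packed set $I^+$ such that

$$|I|\le|I^+|\le e^{2\eta}|I|+(m+1)L$$

and

$$\inf_{q\in V_{I^+}}\|p-q\|_2\le6e^{-m/6}\|p\|_2\qquad\text{for all }p\in V_I.$$

Thus a search over all subsets is close to $O(\log N)$ simultaneous choices of an order.

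## 4. Selection Criteria

I). In model (1), with $\|\cdot\|$ the Euclidean norm, we use

$$AIC(I)=\|Y-P_IY\|^2+2\sigma^2r_I.$$

No complexity term is added.

II). In model (2), let $\Lambda_1\subset\Lambda_2\subset\cdots$ be sets as in Section 2. Write $\Sigma_k=\Sigma_k(\Lambda_k)$ and $d_k=d(k,M(\Lambda_k))$, with $\Sigma_0=\{0\}$ and $d_0=0$. Let $(\hat k,\hat f)$ minimize

$$\|g\|_2^2-2\int g\,dY+\lambda vd_k\qquad\text{over }k\ge0,\ g\in\Sigma_k. \tag{4}$$

This is a criterion of the ABC type of Yang (1999), with effective complexity in place of codelength.

## 5. Main Results

I). *Efficiency of AIC.* A design has *mesh* $h$ if every closed subinterval of $[0,1]$ of length $h$ contains a design point.

**Theorem 1.** For each $0<\varepsilon<1$ there are $c,K$, depending only on $\varepsilon$, such that the following hold for $n,N\ge2$.

1. Suppose that the design has mesh $h$ with $hN\log^2N\le c$, and that $\|f\|_n\le n\sigma$. If $\hat I$ minimizes AIC over all subsets of $\{0,\dots,N\}$, then
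$$E_nASE(\hat I)\le(1+\varepsilon)\min_IE_nASE(I)+Kv\log N\log n. \tag{5}$$

2. Let the design and $f$ be arbitrary. If $\hat J$ minimizes AIC over the $(\varepsilon/8)$-packed subsets, then
$$E_nASE(\hat J)\le(1+\varepsilon)\min_I\inf_{p\in V_I,\ \|p\|_2\le n\sigma}\big\{\|f-p\|_n^2+v|I|\big\}+Kv\log N\log(nN). \tag{6}$$

Both minima are over all subsets of $\{0,\dots,N\}$.

**Remarks:**

1. For bounded $f$, (5) shows that the ratio of the risk of AIC to the best subset risk tends to one whenever the latter is of larger order than $v\log^2n$. It suffices that $N=o(n/\log^2n)$ for equally spaced points, or $N=o(n/\log^3n)$ for a uniform random design.

2. Orthogonalization destroys this property. If the powers are first orthogonalized on the design, all-subsets AIC has risk $(N+1)vP(\chi_3^2>2)\approx0.57(N+1)v$ at $f=0$.

II). *Arbitrary exponents.* The next two results are for model (2).

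**Theorem 2.** There are absolute constants $\lambda_0,K$ such that, for $\lambda\ge\lambda_0$ and every $f\in L^2[0,1]$, the minimizer of (4) satisfies

$$E\|\hat f-f\|_2^2\le\inf_{k\ge0,\ g\in\Sigma_k}\big\{3\|f-g\|_2^2+4\lambda vd_k\big\}+Kv.$$

**Theorem 3.** For every $\Lambda$, $1\le k\le|\Lambda|$ and $0<\gamma\le\infty$,

$$\inf_{\hat f}\ \sup_{f\in\Sigma_k(\Lambda),\ \|f\|_2\le\gamma}E\|\hat f-f\|_2^2\asymp\min\Big\{\gamma^2,\ vk\log\Big(e+\frac{M(\Lambda)}k\Big)\Big\},$$

with absolute constants. For $\gamma=\infty$, least squares over $\Sigma_k(\Lambda)$ attains this order.

For $k$-term polynomials of degree at most $N$, the minimax risk therefore has order

$$vk\log\Big(e+\frac{\log N}k\Big).$$

One unknown power costs $v\log\log N$. Once $k\ge\log N$, the order is $vk$, as if the powers present were known.

## 6. Application to Sparse Approximation Sets

Let $\Phi=(\phi_j)$ have dense span in $L^2[0,1]$. Let $\gamma_0\ge\gamma_1\ge\cdots$ satisfy $\gamma_k\sim ak^{-\alpha}$ with $a,\alpha>0$, and let $N_k\ge k$ be nondecreasing integers.

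The *full approximation set* $\mathcal F$ consists of the $f$ that lie within $\gamma_k$ of the span of $\phi_1,\dots,\phi_k$ for every $k\ge0$. In the *sparse approximation set* $\mathcal S\supset\mathcal F$, one may use instead, for each $k$, any $\phi_{l_1},\dots,\phi_{l_k}$ with $l_j\le N_j$. The minimax rate over $\mathcal F$ in model (2) is $n^{-2\alpha/(2\alpha+1)}$. In this section, model (1) has independent uniform design points.

### 6.1. When the logarithm is needed

The system is *uniformly minimal* if, for some $\delta>0$, each $\phi_j$ is at distance at least $\delta\|\phi_j\|_2>0$ from the span of the others. Every Schauder basis has this property.

**Theorem 4.** In model (2), the minimax risk over $\mathcal S$ has order

$$\min_{k\ge0}\{\gamma_k^2+v\,d(k,M_k)\}\qquad(n\to\infty).$$

Here $M_k=N_k$ if $\Phi$ is uniformly minimal, and $M_k=\log N_k$ if $\phi_j=x^{j-1}$.

The conclusion for uniformly minimal systems also holds for mean ASE in model (1), provided that the $\phi_j/\|\phi_j\|_2$ are uniformly bounded, $\alpha>1/2$, and $N_k\asymp k^\tau$ with $\tau>1$.

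For $N_k\asymp k^\tau$ with $\tau>1$, the case considered by Yang, every basis thus has the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ in model (2). For orthonormal bases this also follows from standard sparse lower bounds. For the powers, there is no logarithm when $\log N_k=O(k)$. The logarithmic rate returns when $\log N_k\asymp k^\theta$ with $\theta>1$.

### 6.2. The exact risk for the powers

**Theorem 5.** Let $\phi_j=x^{j-1}$ and $\log N_k=o(k)$. Put $\beta=2\alpha+1$. In model (1),

$$\inf_{\hat f}\sup_{f\in\mathcal S}E\,ASE(\hat f)\sim\inf_{\hat f}\sup_{f\in\mathcal F}E\,ASE(\hat f)\sim\frac{\pi/\beta}{\sin(\pi/\beta)}\,(2\alpha a^2)^{1/\beta}\,v^{2\alpha/\beta}.$$

The calculation for $\mathcal F$ follows Pinsker's (1980) method; see Ermakov (2020) for such sets in white noise. The new point is that enlarging $\mathcal F$ to $\mathcal S$ leaves the constant unchanged. AIC attains the rate without knowing the class.

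**Corollary 1.** Use the estimator in (6) with $N=\lceil n^{\log n}\rceil$. For the powers, simultaneously for all $\alpha$, $a$ and all polynomially bounded $(N_k)$,

$$\sup_{f\in\mathcal S}E\,ASE(\hat J)\le(1+\varepsilon+o(1))\min_k(\gamma_k^2+vk).$$

*Example: The search is useful.* Let $N_k\asymp k^\tau$ with $\tau>2$, and put $l=N_k-1$. The function $\gamma_k\sqrt{2l+1}\,x^l$ belongs to $\mathcal S$. By (7) below, its distance from the polynomials of degree less than $m\le l$ is

$$\gamma_k\prod_{j<m}\frac{l-j}{l+j+1}\ge\gamma_k\Big(1-\frac{m^2}{l}\Big).$$

The worst approximation error of the $m$th complete model is therefore at least of order $m^{-2\alpha/\tau}$. In model (2), the best complete model has maximum risk at least of order $n^{-4\alpha/(4\alpha+\tau)}$. Subset selection improves on this by a power of $n$.

The Legendre polynomials define the same $\mathcal F$ as the powers, but their sparse set requires the logarithm. So the price of subset selection is not determined by the nested models.

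## Appendix: Proofs of the Results

We use Gaussian concentration and the following known facts.

**Fact 1** (Paley–Wiener; see Garnett (2007)). The map $f\mapsto F(s)=\int_0^1f(x)x^{s-1/2}dx$ is unitary from complex $L^2[0,1]$ onto the Hardy space $H^2$ of the right half-plane, where $\|F\|_2^2=(2\pi)^{-1}\int|F(i\omega)|^2d\omega$. So is the Laplace transform on $L^2(0,\infty)$. The image of $x^{\bar z-1/2}$ is $R_z(s)=1/(s+\bar z)$, and $\langle G,R_z\rangle=G(z)$.

For a finite multiset $I$, the Blaschke product $B_I(s)=\prod_{z\in I}(s-z)/(s+\bar z)$ acts isometrically on $H^2$. The space $\mathcal K(B_I)=H^2\ominus B_IH^2$ has dimension $|I|$ and contains the $R_z$, $z\in I$. They span it when the points are distinct. Consequently

$$\operatorname{dist}(F,\mathcal K(B))=\sup_{\|G\|_2\le1}|\langle BG,F\rangle|,\qquad \operatorname{dist}(R_z,\mathcal K(B))=|B(z)|\,\|R_z\|_2. \tag{7}$$

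**Fact 2** (the corona theorem; Carleson (1962)). Suppose that $\varphi_1,\varphi_2$ are analytic in the half-plane, are bounded by 2, and satisfy $|\varphi_1|+|\varphi_2|\ge\delta>0$. Then $\varphi_1\psi_1+\varphi_2\psi_2=1$ for some analytic $\psi_1,\psi_2$ bounded by a constant depending only on $\delta$.

**Fact 3** (restricted invertibility; Spielman and Srivastava (2012, Theorem 2)). If $\Pi$ is an orthogonal projection of rank $r$ on $\mathbb R^p$, there are $\lfloor r/4\rfloor$ coordinates such that $\|\Pi b\|^2\ge r\|b\|^2/(4p)$ for all $b$ supported on them.

**Fact 4** (Nikolskii's and V. Markov's inequalities; see Borwein and Erdélyi (1995)). On $[0,1]$, a polynomial $q$ of degree at most $D$ satisfies

$$\|q\|_\infty\le(D+1)\|q\|_2,\qquad\|q^{(m)}\|_\infty\le(2D^2)^m\|q\|_\infty/m!.$$

**Fact 5** (Massart (2007, Lemma 4.10); Tsybakov (2009, Theorem 2.5)). For $1\le s\le p/4$, there is a family $\mathcal A$ of $s$-subsets of $\{1,\dots,p\}$ with symmetric differences of size at least $s/2$ and $\log|\mathcal A|\ge0.2s\log(p/s)$. If $m\ge2$ laws each have Kullback–Leibler divergence at most $0.1\log m$ from one further law, then every test among these $m+1$ laws has maximum error probability at least an absolute $c>0$.

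**Proof of Proposition 1:** If a bin contains $k_b$ elements of $I$, let $J=I^+$ contain its first $\lceil e^{2\eta}k_b\rceil+m$ elements, or the whole bin if it has fewer. The bounds on $|J|$ follow. Call a bin *open* if it is not contained in $J$. We may assume that some bin is open.

Identify $j$ with $z_j=j+1/2$. Let $U$ be the set of real $u$ such that $|u-\log z_j|<1$ for some $j$ in an open bin. Its components are intervals of length at least 2. For each component $U'$, take the positively oriented boundary of

$$\{e^{u+i\theta}:u\in U',\ |\theta|<\pi/4\},$$

and let $\mathcal C$ be the sum of these contours.

We first bound $B_J/B_I$, with common factors cancelled, on $\mathcal C$. For $s=e^{u+i\theta}\in\mathcal C$ and $z$ in an open bin,

$$-\log\rho(s,z)=\operatorname{artanh}y,\qquad y=\frac{\cos\theta}{\cosh(u-\log z)}.$$

Here $y\le2^{-1/2}$, because either $|\theta|=\pi/4$ or $|u-\log z|\ge1$. As $z$ ranges over a bin, $y$ varies by a factor of at most $e^\eta$. Since

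$$\frac{d\log\operatorname{artanh}y}{d\log y}\le\frac1{1-y^2}\le2,$$

the quantity $-\log\rho(s,z)$ varies by a factor of at most $e^{2\eta}$. Let $g_b$ be its minimum on the bin. The bin then contributes at least

$$(e^{2\eta}k_b+m)g_b-k_be^{2\eta}g_b=mg_b$$

to $-\log|B_J(s)/B_I(s)|$. Bins that are not open contribute nonnegative amounts. Some open bin has $|u-\log z|\le2$ at all its points, and for that bin $g_b\ge2^{-1/2}/\cosh2>1/6$. Thus

$$|B_J/B_I|\le e^{-m/6}\quad\text{on }\mathcal C. \tag{8}$$

Next, write $G\in H^2$ as the Laplace transform of $g$, and put $G^*(r)=\int_0^\infty|g(t)|e^{-rt/\sqrt2}dt$. This function is nonincreasing, and $|G(s)|\le G^*(|s|)$ on $\mathcal C$. Hilbert's inequality gives $\int_0^\infty G^{*2}\le\sqrt2\,\pi\|G\|_2^2$.

The radial parts of $\mathcal C$ contribute at most $2\int G^{*2}$ to $\int_{\mathcal C}|G|^2|ds|$. An arc of radius $r$ contributes at most $\pi\int_{r/2}^rG^{*2}$. The intervals $(r/2,r)$ are disjoint for the inner arcs, and also for the outer arcs. Hence

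$$\frac1{2\pi}\int_{\mathcal C}|G|^2|ds|\le\sqrt2(1+\pi)\|G\|_2^2\le6\|G\|_2^2. \tag{9}$$

Finally, let $p=\sum_{j\in I}c_jx^j$ have transform $F$. The rational function $\tilde F(s)=B_I(s)F(-s)$ lies in $H^2$ and has norm $\|p\|_2$. All points of $I\setminus J$ are in open bins, so they are enclosed by $\mathcal C$. By the residue theorem,

$$\langle B_JG,F\rangle=\sum_{j\in I\setminus J}c_jB_J(z_j)G(z_j)=-\frac1{2\pi i}\int_{\mathcal C}\frac{B_J}{B_I}\,G\tilde F\,ds.$$

By (8), (9) and the Cauchy–Schwarz inequality, the modulus is at most $6e^{-m/6}\|G\|_2\|p\|_2$. Now apply (7). ∎

The next lemma passes from $L^2$ to the design. It is a sparse version of an inequality of Coppersmith and Rivlin (1992).

**Lemma 1.** There are absolute $c_0,K_0$ with the following property. If $N\ge2$ and the design has mesh $h$ with $hN\log^2N\le c_0$, then each $k$-term polynomial $p$ of degree at most $N$ satisfies

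$$\|p\|_\infty\le\exp\{K_0(1+hkN\log N)\}\max_i|p(X_i)|.$$

*Proof.* Let $\|p\|_\infty=1$. By (7), each of the $k$ powers is at distance at least $(2N+1)^{-k}$ from the span of the others. So the absolute values of the coefficients sum to at most $(2N+1)^{2k}$.

We use the approximation of Newman and Rivlin (1976). If $S_j$ is a sum of $j$ independent signs and $T_l$ is the Chebyshev polynomial, then $x^j=E\,T_{|S_j|}(x)$. Dropping the terms with $|S_j|>D$ causes an error of at most $2e^{-D^2/(2N)}$. With $D=\lceil\{24kN\log(2N+1)\}^{1/2}\rceil$, we obtain $q$ of degree at most $D$ such that

$$\|p-q\|_\infty\le\tfrac2{625}\,e^{-D^2/(4N)}. \tag{10}$$

Put $m=\lceil60D^2h\rceil$. If $c_0$ is small, then $2mh\le1$ and $(4e)^m\le11e^{D^2/(4N)}$.

Take a subinterval of $[0,1]$ of length $2mh$ containing a maximum point $x_0$ of $|q|$. It contains design points $t_1<\dots<t_m$ with gaps at least $h$. The absolute values at $x_0$ of their Lagrange polynomials sum to at most $(4m)^{m-1}/(m-1)!\le(4e)^m$. By Fact 4, the interpolation remainder at $x_0$ is at most

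$$\frac{(4D^2hm)^m}{(m!)^2}\|q\|_\infty\le\Big(\frac{4e^2D^2h}m\Big)^m\|q\|_\infty\le\tfrac12\|q\|_\infty.$$

Therefore $\|q\|_\infty\le2(4e)^m\max_i|q(X_i)|$. Together with (10), this gives $1\le3(4e)^m\max_i|p(X_i)|$. ∎

**Proof of Theorem 1:** Take $\sigma=1$ and $\delta=\varepsilon/8$, and identify functions with their vectors of values on the design. Put

$$A(I)=AIC(I)-\|\xi\|^2,\qquad\ell(I)=\|P_IY-f\|^2.$$

Then

$$A(I)=\ell(I)+2b_IZ_I+2r_I-2\|P_I\xi\|^2,$$

where $b_I=\|f-P_If\|$ and $Z_I$ is standard normal and independent of $P_I\xi$. (Take $Z_I=0$ if $b_I=0$.) In particular, $E_nA(I)=E_n\ell(I)$. Since $\delta b^2+2bZ\ge-Z^2/\delta$, every packed $J$ satisfies

$$A(J)\ge(1-\delta)\ell(J)+\delta r_J/2-\Delta, \tag{11}$$

where $\Delta$ is the maximum over packed $J$ of

$$\Delta_J=Z_J^2/\delta+(2-\delta)\|P_J\xi\|^2-(2-\delta/2)r_J.$$

By Descartes' rule of signs, the $r_J$ lowest powers in $J$ span its column space, and they form a packed set. So the maximum may be restricted to sets with $r_J=|J|$.

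For $0\le u\le1/4$ we have $-\frac12\log(1-2u)\le u+2u^2$. With $t=\delta/32$, this gives $E_ne^{t\Delta_J}\le2e^{-\delta^2r_J/128}$. By (3) and Jensen's inequality,

$$E_n\Delta\le KL. \tag{12}$$

*Part 2.* Here $\eta=\delta$. From (11) and (12),

$$(1-\delta)E_n\ell(\hat J)\le\min_{J\text{ packed}}E_n\ell(J)+KL.$$

Given $p\in V_I$ with $\|p\|_2\le n$, apply Proposition 1 with $m=\lceil6\log(6(N+1)n^2)\rceil$. By Fact 4, some $q\in V_{I^+}$ has $\|p-q\|_\infty\le1/n$. Thus

$$E_n\ell(I^+)\le(1+\delta)\|f-p\|^2+2/\delta+e^{2\delta}|I|+(m+1)L.$$

Since $e^{2\delta}/(1-\delta)\le1+\varepsilon$, (6) follows.

*Part 1.* Now choose $\eta$ with $e^{2\eta}=1+\delta^2/8$, and take $c\le c_0$. Lemma 1 shows that $r_I=|I|$ for all $I$, and hence that $N+1\le n$. For each $I$, form $I^+$ with

$$m=\lceil6K_0(1+h|I|N\log N)+6\log(6n^5)\rceil.$$

By Proposition 1, Fact 4 and Lemma 1, each $p\in V_I$ has an approximant $q\in V_{I^+}$ with

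$$\|p-q\|\le6n^{3/2}e^{-m/6}\|p\|_\infty\le n^{-3}\|p\|.$$

Thus $(1-P_{I^+})P_I$ has operator norm at most $n^{-3}$. Also $L\le K\log N$, so for small enough $c$,

$$|I^+|-|I|\le\delta^2|I|/4+K\log N\log n. \tag{13}$$

Let $J=\hat I^+$. Expanding the squares gives

$$\|P_JY-P_{\hat I}Y\|^2+\{A(J)-A(\hat I)\}=2(|J|-|\hat I|)+2\langle Y,(1-P_J)P_{\hat I}Y\rangle.$$

Both terms on the left are nonnegative, because $J$ is itself among the subsets searched. Each is therefore at most

$$G=2(|J|-|\hat I|)+2n^{-3}\|Y\|^2.$$

It follows that $\ell(\hat I)\le(1+\delta)\{\ell(J)+G/\delta\}$. By (11) and then (13),

$$\begin{aligned}\frac{1-\delta}{1+\delta}\,\ell(\hat I)&\le A(\hat I)+\Delta+G/\delta-\delta|J|/2\\&\le A(\hat I)+\Delta+K\log N\log n+Kn^{-3}\|Y\|^2.\end{aligned}$$

Take expectations, using (12), $E_n\|Y\|^2\le n^3+n$ and $E_nA(\hat I)\le\min_IE_n\ell(I)$. This proves (5). ∎

For complex exponents, the corona theorem replaces the explicit contour. Its use for inverting compressed multiplication operators goes back to Fuhrmann (1968). Expansions in powers of a Blaschke product are used in system identification (Heuberger, Van den Hof and Bosgra (1995)). We need a bound that is uniform in the number and the spacing of the zeros.

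**Lemma 2.** Suppose that the zeros of the finite Blaschke products $B$ and $\tilde B$ can be paired at $\rho$-distance at most $1/2$. Then, with an absolute $K$,

$$\operatorname{dist}(F,\mathcal K(\tilde B^j))\le K(0.9)^j\|F\|_2,\qquad F\in\mathcal K(B),\ j\ge0.$$

*Proof.* We have $1-\rho^2=\cosh^{-2}(\operatorname{artanh}\rho)$ and $e^{2\operatorname{artanh}(1/2)}=3$. So paired zeros $z,\tilde z$ satisfy

$$1-\rho(s,\tilde z)^2\ge\{1-\rho(s,z)^2\}/3$$

for every $s$. If $|B(s)|\le1/2$, then $\sum_z\{1-\rho(s,z)^2\}\ge1-|B(s)|^2\ge3/4$. In that case $|\tilde B(s)|\le e^{-1/8}<0.89$. Hence $|B|+|\zeta-\tilde B|\ge0.01$ everywhere when $0.9\le|\zeta|\le1$.

Let $P$ project onto $\mathcal K(B)$. For bounded analytic $\varphi$, define $T_\varphi G=P(\varphi G)$ on $\mathcal K(B)$. Since $BH^2$ is invariant under multiplication by $\varphi$, we have $P(\varphi G)=T_\varphi PG$ for all $G\in H^2$. Thus $\varphi\mapsto T_\varphi$ is multiplicative. Moreover, $\|T_\varphi\|\le\sup|\varphi|$ and $T_B=0$.

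Put $T=T_{\tilde B}$, a contraction. By Fact 2, $\zeta-T$ has an inverse of norm at most $K$ for $0.9\le|\zeta|\le1$. Cauchy's formula on $|\zeta|=0.9$ yields $\|T^j\|\le K(0.9)^j$. Finally, $\langle\tilde B^jG,F\rangle=\langle T^jPG,F\rangle$, and (7) applies. ∎

**Proof of Theorem 2:** Write $W(g)=\int g\,dW$. The main step is the bound

$$E\sup\{W(g):g\in\Sigma_k(\Lambda),\ \|g\|_2\le1\}\le K\sqrt d,\qquad d=d(k,M(\Lambda)),\ k\ge1. \tag{14}$$

Let $\Lambda_0\subset\Lambda$ be a $1/2$-separated set of size $M=M(\Lambda)$. Each point of $\Lambda$ is within $\rho$-distance $1/2$ of $\Lambda_0$.

The transform $F$ of $g\in\Sigma_k(\Lambda)$ lies in $\mathcal K(B)$ for some $B$ with exactly $2k$ zeros in $\Lambda\cup\bar\Lambda$, repetitions allowed. Move each zero to a nearest point of $\Lambda_0\cup\bar\Lambda_0$ to obtain $\tilde B$. The number of possible $\tilde B$ is at most $\binom{2M+2k}{2k}\le e^{4d}$.

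The spaces $\tilde B^j\mathcal K(\tilde B)$, $j\ge0$, are orthogonal and have dimension $2k$. The first $j$ of them span $\mathcal K(\tilde B^j)$. By Lemma 2, $F$ is the sum of its projections on these spaces, and the projection with index $j$ has norm at most $K(0.9)^j\|g\|_2$.

Extend $W$ complex-linearly and transfer it to $H^2$. Let $Z_j(\tilde B)$ be the supremum of $\Re W$ over the unit ball of $\tilde B^j\mathcal K(\tilde B)$. Then $EZ_j(\tilde B)^2=2k$, and Gaussian concentration gives

$$E\max_{\tilde B}Z_j(\tilde B)\le\sqrt{2k}+\sqrt{8d}.$$

Almost surely, the supremum in (14) is at most $K\sum_j(0.9)^j\max_{\tilde B}Z_j(\tilde B)$. This proves (14).

The rest is the usual argument for penalized least squares. Let $S_k$ be the supremum of $W$ over the unit ball of $\Sigma_{2k}(\Lambda_k)$, with $S_0=0$. By (14), $ES_k\le(K_1-1)\sqrt{d_k}$ for an absolute $K_1$. Since $d_k\ge k$, concentration and a union bound show that $\Theta=\sup_k(S_k-K_1\sqrt{d_k})_+$ has $E\Theta^2\le K$.

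Take $\lambda_0=8K_1^2$. On $\Sigma_k$, the criterion is at least $\lambda vd_k-2vS_k^2-2\|f\|_2^2$. This tends to infinity almost surely, so a minimizer exists. For $g\in\Sigma_k$,

$$\|\hat f-f\|_2^2+\lambda vd_{\hat k}\le\|g-f\|_2^2+\lambda vd_k+2\sqrt v\,S_{\max(k,\hat k)}\|\hat f-g\|_2.$$

The last term is at most

$$\tfrac12\|\hat f-f\|_2^2+\tfrac12\|g-f\|_2^2+\lambda_0v(d_k+d_{\hat k})+8v\Theta^2.$$

Rearrange and take expectations. ∎

**Lemma 3.** Let $u_1,\dots,u_p$ be unit vectors in a real Hilbert space, each at distance at least $\delta>0$ from the span of the others. Let $1\le k\le p$. In white noise of variance $v$, the minimax risk over their $k$-term combinations of norm at most $\gamma$ is at least $c(\delta)\min\{\gamma^2,v\,d(k,p)\}$.

*Proof.* For $p<32$, test $0$ against $\min(\gamma,\sqrt v)u_1$.

For $p\ge32$, we first extract a subsystem with a lower eigenvalue bound (compare Naor and Youssef (2017)). The inverse of the Gram matrix has diagonal entries at most $\delta^{-2}$. So at least $p/2$ eigenvalues of the Gram matrix are at least $\delta^2/2$. Apply Fact 3 to their spectral projection. This gives $p'=\lfloor p/8\rfloor$ indices on which $\|\sum b_ju_j\|\ge\delta\|b\|/4$.

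Put $s=\min(k,\lfloor p'/4\rfloor)$, and take a family $\mathcal A$ of $s$-subsets of these indices from Fact 5. Then $\log|\mathcal A|\ge c\,d(k,p)$. For each $A\in\mathcal A$, averaging over signs gives a choice with $\|\sum_{j\in A}\pm u_j\|^2\le s$. With these signs, let

$$f_A=t\sum_{j\in A}\pm u_j,\qquad t^2s=\min\{\gamma^2,\ 0.2v\log|\mathcal A|\}.$$

These vectors and $0$ have mutual squared distances at least $\delta^2t^2s/32$. The divergences from the law at $0$ are at most $t^2s/(2v)\le0.1\log|\mathcal A|$. Fact 5 finishes the proof. ∎

**Proof of Theorem 3:** Take all $\Lambda_k=\Lambda$ in the proof of Theorem 2. For $f\in\Sigma_k$, least squares over $\Sigma_k$ satisfies $\|\hat f-f\|_2\le2\sqrt v\,S_k$, and $ES_k^2\le(ES_k)^2+1\le Kd_k$. The zero estimator has risk at most $\gamma^2$. This gives the upper bound.

If $|I|=k$, then $V_I$ contains $k$ orthonormal functions. Lemma 3 gives the lower bound $c\min(\gamma^2,vk)$, which suffices when $M=M(\Lambda)<2k$.

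Suppose that $M\ge2k$, and let $\Lambda_0$ be as above. The discs $\{|s-w|<\Re w/4\}$, $w\in\Lambda_0$, are disjoint, because $\rho(s,w)<1/7$ on each. On such a disc, $\Re s\asymp\Re w$ and $|z+\bar s|\asymp|z+\bar w|$. Since $1-\rho(z,w)^2=4\Re z\,\Re w/|z+\bar w|^2$, comparison with an integral gives

$$\sum_{w\in\Lambda_0}\{1-\rho(z,w)^2\}\Big(\frac{\Re w}{\Re z}\Big)^{1/2}\le K\int_0^\infty\!\!\int_{-\infty}^\infty\frac{(\Re z/x)^{1/2}}{(\Re z+x)^2+y^2}\,dy\,dx=K\pi^2.$$

Sum over $z\in\Lambda_0$ and symmetrize, using $t+1/t\ge2$. This gives $\sum_{z,w}\{1-\rho(z,w)^2\}\le KM$. At least $M/2$ of the points $z$ therefore have $\sum_w\{1-\rho(z,w)^2\}\le2K$.

For $\rho\ge1/2$ we have $-\log\rho\le1-\rho^2$. These points thus satisfy $\prod_{w\ne z}\rho(z,w)\ge e^{-2K}$. By (7), the corresponding normalized functions $x^{\bar z-1/2}$ meet the condition of Lemma 3 with an absolute $\delta$, when complex $L^2$ is viewed as a real Hilbert space.

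The real and imaginary parts of a $k$-term combination of them belong to $\Sigma_k(\Lambda)$. The two parts can be estimated separately, so the minimax risk in Lemma 3 is at most twice the risk in the theorem. ∎

**Proof of Theorem 4:** Write $d_k=d(k,M_k)$. Each $f\in\mathcal S$ is within $\gamma_k$ of a $k$-term combination of $\phi_1,\dots,\phi_{N_k}$. For the powers, the upper bound follows from Theorem 2 and Section 3.II. For a general system the same proof applies, with (14) replaced by the union bound over subsets of the first $N_k$ terms.

For the lower bound, let $k$ be the first integer with $vd_k\ge\gamma_k^2$. Every $k$-term combination of $\phi_1,\dots,\phi_{N_k}$ with norm at most $\gamma_{2k}$ lies in $\mathcal S$. Indeed, its terms can occupy positions $k+1,\dots,2k$, and zero is an adequate approximant when fewer than $2k$ terms are allowed. Theorem 3 or Lemma 3 now gives a lower bound of order

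$$\gamma_{2k}^2\asymp\gamma_{k-1}^2\ge\tfrac12(\gamma_{k-1}^2+vd_{k-1}).$$

It remains to treat ASE. Corollary 1 of Yang (1999), applied with his code for subset models, bounds the risk of ABC by $K\min_{k\ge2}(\gamma_k^2+vk\log k)$.

For the lower bound, use the functions constructed in Lemma 3. Their divergences are the same in models (1) and (2). Each difference $g$ of two of them satisfies $\|g\|_\infty^2\le Kk\|g\|_2^2$. Chernoff's bound gives

$$P(\|g\|_n^2<\|g\|_2^2/2)\le e^{-cn/k}.$$

There are at most $e^{Kk\log n}$ differences, and $k^2\log n=o(n)$ because $\alpha>1/2$. So the functions remain separated in $\|\cdot\|_n$ with probability tending to one. Apply Fact 5 to the test that picks the function nearest to $\hat f$ in $\|\cdot\|_n$. ∎

**Proof of Theorem 5:** Put

$$\kappa=(2\alpha a^2/v)^{1/\beta},\qquad C_\beta=\int_0^\infty\frac{dt}{1+t^\beta}=\frac{\pi/\beta}{\sin(\pi/\beta)}.$$

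The claimed risk is $C_\beta v\kappa$. Fix $0<\varepsilon<1$; constants may now depend on $\varepsilon$ and on the class. We prove the upper bound for $\mathcal S$ and the lower bound for $\mathcal F$.

*Step 1: Short lists.* We claim that, for large $k$, there is a list $\mathcal L_k$ of $e^{o(k)}$ sets of powers, each of size at most $(1+\varepsilon)k$, such that every $f\in\mathcal S$ is within $(1+\varepsilon)\gamma_k$ of $V_J$ for some $J\in\mathcal L_k$.

Choose $0<\eta<1$ with $e^{2\eta}(1+\eta)/(1-\eta)<1+\varepsilon$. Put $k_i=\lfloor\eta^ik\rfloor$, and let $f_i$ be a best admissible $k_i$-term approximant of $f$. Then $f_0$ is the sum of the differences $f_i-f_{i+1}$ over those $i$ with $k_i\ge1$. The $i$th difference has at most $k_i+k_{i+1}$ terms and degree less than $N_{k_i}$. Its norm is at most

$$2\gamma_{k_{i+1}}\le K\eta^{-\alpha(i+1)}\gamma_k.$$

Apply Proposition 1 with $N=N_{k_i}$ and $m_i=K'(i+1)$, where $K'$ is a large integer. The $i$th difference is then within $\varepsilon2^{-i-1}\gamma_k$ of $V_{J_i}$ for a packed set $J_i$.

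The corresponding bin counts $L_i$ satisfy $L_i\le K\eta^ik$, and $L_i=o(k)$ for each fixed $i$. By dominated convergence, $\sum(m_i+1)L_i=o(k)$. Thus $\sum|J_i|\le(1+\varepsilon)k$ for large $k$. The set $J=\bigcup J_i$ is determined by $\sum L_i=o(k)$ nonnegative integers with sum at most $2k$. There are $e^{o(k)}$ possibilities, which proves the claim.

*Step 2: Linear estimators.* Let $T$ take finitely many positive values $t_l$, with probabilities $\nu_l$. Now put $k_l=\lceil t_l\kappa\rceil$. For each choice of sets $J_l\in\mathcal L_{k_l}$, define the matrices

$$Q=\sum_l\nu_lP_{J_l},\qquad H=1-(1-Q)^{1/2}.$$

With $\psi(y)=(1-\sqrt{1-y})^2$, the estimator $HY$ has conditional risk

$$\sum_l\nu_l\|f-P_{J_l}f\|_n^2+v\operatorname{tr}\psi(Q). \tag{15}$$

For a choice of the $J_l$ depending only on $f$, the first term has mean at most $(1+\varepsilon)^2\sum\nu_l\gamma_{k_l}^2$.

The projections need not commute. However, the sum of the $j$ largest eigenvalues of $Q$ is at most

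$$\sum_l\nu_l\min(j,r_{J_l})\le\sum_{i\le j}y_i,\qquad y_i=\sum_l\nu_l\,1\{(1+\varepsilon)k_l\ge i\}.$$

Since $\psi$ is convex and increasing, weak majorization gives $\operatorname{tr}\psi(Q)\le\sum_i\psi(y_i)$. Using $2\alpha a^2\kappa^{-2\alpha}=v\kappa$, we find that the mean of (15) is at most

$$\{(1+\varepsilon)^2+o(1)\}\,v\kappa\Big[\frac{ET^{-2\alpha}}{2\alpha}+\int_0^\infty\psi(P(T>t))\,dt\Big].$$

For the continuous law $P(T\le t)=t^{2\beta}/(1+t^\beta)^2$, the bracket equals

$$\int_0^\infty\frac{t^\beta+1}{(1+t^\beta)^2}\,dt=C_\beta.$$

Replacing this $T$ by the finitely valued $\min(u\lceil T/u\rceil,1/u)$ increases the bracket by at most $u+u^{2\alpha}/(2\alpha)$. Fix $u>0$ so that the increase is at most $\varepsilon$.

*Step 3: Choosing among them.* We split the data by randomization, as in Nemirovski (2000). Let $\xi'$ be an independent copy of $\xi$. Given the design, the vectors

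$$Y'=Y+\sqrt\varepsilon\,\xi',\qquad Y''=Y-\xi'/\sqrt\varepsilon$$

are independent. Using $Y'$ in place of $Y$ multiplies the bound of Step 2 by at most $1+\varepsilon$.

Let $\hat f$ be the one of the $e^{o(\kappa)}$ candidates $HY'$ that is nearest to $Y''$. For a fixed candidate $g$,

$$\|\hat f-f\|^2\le\|g-f\|^2+2Z\|\hat f-g\|.$$

Here $Z$ is, conditionally on $Y'$ and the design, the largest absolute value of $e^{o(\kappa)}$ centered normal variables of variance $\sigma^2(1+1/\varepsilon)$. Hence $\|\hat f-f\|\le\|g-f\|+2Z$ and $EZ^2=o(\kappa)$. The maximum risk over $\mathcal S$ is thus at most

$$\{(1+\varepsilon)^3(C_\beta+\varepsilon)+o(1)\}\,v\kappa.$$

Averaging over $\xi'$ removes the randomization without increasing the risk.

*Step 4: The lower bound.* Let $p_j$ be the orthonormal Legendre polynomial of degree $j-1$ on $[0,1]$. Put $j_0=\lceil\varepsilon\kappa\rceil$ and $m=\lceil\kappa/\varepsilon\rceil$. Take the prior $f=\sum_{j_0<j\le m}\theta_jp_j$, with independent

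$$\theta_j\sim N(0,vs_j),\qquad s_j=(1-\varepsilon)(\kappa/j)^\beta.$$

For $j_0\le k\le m$, the mean of $\sum_{j>k}\theta_j^2$ is at most $(1-\varepsilon)a^2k^{-2\alpha}$. Each variance is $O(v)$, while $\gamma_k^2\asymp v\kappa$. Gaussian concentration therefore gives $P(f\notin\mathcal F)\le me^{-c\kappa}$.

By Fact 4, members of $\mathcal F$ of degree less than $m$ are bounded by $m\gamma_0$, so estimators may be truncated at this level. The event $f\notin\mathcal F$ then contributes $o(v)$ to their Bayes risk. It remains to bound the Bayes risk of the Gaussian prior.

Let $\hat G$ be the empirical Gram matrix of the $p_j$, $j_0<j\le m$. Put $S=\operatorname{diag}(s_j)$ and $\omega(x)=x/(1+x)$. Given the design, the Bayes risk is $v\operatorname{tr}\omega(S^{1/2}\hat GS^{1/2})$.

The classical bound $p_j(x)^2\le\min\{2j-1,\ K/\sqrt{x(1-x)}\}$ gives, in Frobenius norm,

$$E\|\hat G-1\|_F^2\le n^{-1}\int_0^1\Big(\sum_{j\le m}p_j^2\Big)^2\le Km^2\log m/n=o(\kappa).$$

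The function $\omega$ is 1-Lipschitz and $S$ is bounded. By the Hoffman–Wielandt inequality, replacing $\hat G$ by the identity changes the expected trace by at most $K\sqrt m\,E\|\hat G-1\|_F=o(\kappa)$. Finally,

$$\operatorname{tr}\omega(S)\ge(1-\varepsilon+o(1))\,\kappa\int_\varepsilon^{1/\varepsilon}\frac{dt}{1+t^\beta}.$$

Letting $\varepsilon\to0$ in both bounds proves the theorem. ∎

**Proof of Corollary 1:** Let $k$ minimize $\gamma_k^2+vk$, and let $p$ be a best admissible $k$-term approximant of $f$. For large $n$, we have $N_k\le N$ and $\|p\|_2\le\gamma_0\le n\sigma$. Insert $p$ in (6) and average over the design. The remainder is $O(v\log^4n)=o(vk)$. ∎
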